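# Learning from Imperfect Human Feedback in Context: the Efficiency-Robustness Frontier of Concave Dueling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual dueling bandits with continuous actions in $\mathbb R^d$, concave utilities, an unknown link function with slope bounded above and below, and a class of $N$ policies that contains an optimal one. An adversary who sees each pair may corrupt the utilities by an unknown total amount $C$. We determine the regret under corruption of the best learner whose regret without corruption is $R$, for $d\sqrt{T\log N}\le R\le T$, in the worst case over action sets and policy classes. Let $\tau=T/R$, and cap all bounds at $T$. For concave utilities the answer is $R+dC\tau$, up to logarithms. If the optimum is interior and the gradient is $(s-1)$-Hölder, $1<s\le2$, it is $R+C^{1/s}\tau+C\tau^{1/s}$. For $s=2$, strong concavity removes the middle term. These last two results are tight up to polynomial factors in $d$ and $\log(NT)$.

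Thus the two tradeoff curves that Cheng, Yao, Liu and Xu obtained for particular gradient methods are the optimal curves of the contextual problem, and a new family lies between them. Our algorithm also has regret $\tilde O(d\sqrt{T\log N}+dT^\rho)$ against a user whose error decays as $t^{\rho-1}$, without knowing $\rho$. For concave utilities and $0<\rho<1$, this is polynomially less in $T$ than any learner can guarantee against arbitrary corruption of the same total size.

## 1. Introduction

A recommender system learns from comparisons made by people who misjudge their own preferences. Cheng et al. (2024) call this Learning from Imperfect Human Feedback (LIHF). They model it as a continuous dueling bandit (Yue and Joachims, 2009) with corrupted utilities. By tuning two gradient methods, they obtain regret
$$\sqrt d\,T^{1-\alpha}+\sqrt d\,T^{\alpha}C\quad(\alpha\le\tfrac14),\qquad dT^{\alpha}+\sqrt d\,T^{(1-\alpha)/2}C+dC\quad(\alpha\ge\tfrac12)\tag{1}$$
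for concave utilities and for smooth, strongly concave utilities, respectively. In both bounds, robustness is paid for with regret on clean data.

These bounds describe two algorithms serving one fixed utility. They do not say which tradeoffs every algorithm must face, or whether a user who gradually improves is easier to learn from than an adversary. They also leave out the contexts on which personalization depends. Cheng et al. pose the contextual problem with agnostic corruption as open, together with the design of a learner that is optimal both with and without corruption. We answer these questions in the contextual model.

**Our Contributions.** The learner has a class of policies, one of which maps every context to a best action. It has no model of the utilities beyond their shape, and it does not know the link. Write $R$ for its regret without corruption and $\tau=T/R$. We prove matching upper and lower bounds for every entry of the following table. The entries are worst-case over policy classes, are capped at $T$, and omit factors in $d$ and $\log(NT)$.

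| Utilities | Regret under corruption $C$ | Best regret if $C=T^\rho$ is known, $0<\rho<1$ |
|---|---|---|
| Concave | $R+C\tau$ | $T^{(1+\rho)/2}$ |
| Concave, $(s-1)$-Hölder gradient, interior optimum | $R+C^{1/s}\tau+C\tau^{1/s}$ | $T^{\frac12+\frac{\rho}{2s}}+T^{\frac{1+s\rho}{1+s}}$ |
| Smooth, strongly concave, interior optimum | $R+C\sqrt\tau$ | $T^{(1+2\rho)/3}$, for $\rho>\frac14$ |

Three conclusions follow.

1. *The curves (1) are intrinsic.* Our upper bounds $R+dC\tau$ and $R+dC\sqrt\tau$ give the two curves at $R=\sqrt d\,T^{1-\alpha}$ and $R=dT^\alpha$. The first is optimal even in $d$, and it extends from $R\approx T^{3/4}$ down to $R\approx\sqrt T$.
2. *Smoothness determines how much corruption can be tolerated.* With $R=\tilde O(\sqrt T)$, regret stays sublinear up to $C\approx T^{1-1/(2s)}$ and no further. For $s=2$, strong concavity improves the frontier only when $R$ is below $T^{3/5}$.
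3. *Imperfect users are easier than adversaries.* One tuning gives $\tilde O(d\sqrt{T\log N}+dT^\rho)$ against every $\rho$-imperfect user. For concave utilities, neither term can be improved beyond logarithms. In $T$, this bound is polynomially below every entry of the last column.

The lower bounds in the table use up to $T$ contexts, so we make no claim about the frontier with a single context. The running time of our algorithm is polynomial in $N$, like that of EXP4.

## 2. Related Work

**Continuous Dueling Bandits:** Yue and Joachims (2009) and Kumagai (2017) introduced the methods behind (1). Lu et al. (2026) treat adversarial convex losses when the slope of the link at zero is known. They obtain $T^{3/4}$ regret in general and $\sqrt T$ regret under smoothness and strong convexity. With numerical feedback, Bakhtiari et al. (2026) obtain $\tilde O(d^{3/2}\sqrt T)$. None of these four works has contexts or corruption. Contextual dueling with finitely many actions goes back to Dudík et al. (2015).

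**Contextual Bandits with Corruption:** When $C$ is known, an additive cost linear in $C$ is achievable for linear models (He et al., 2022; Di et al., 2024) and under bounded eluder dimension (Ye et al., 2023). Qin and Zhang (2026) obtain a $\sqrt{TC}$ dependence for general reward classes, also with known $C$. Foster et al. (2020) adapt to unknown misspecification of a reward model with finite or linearly structured actions. Liu et al. (2024) compare corruption measured at the played action with corruption measured in supremum norm. In linear bandits with known budgets, the two costs differ by a factor $\sqrt d$. In our problem they differ by a power of $T$.

**Limits under Unknown Corruption:** Bogunovic et al. (2021) and He et al. (2022, Theorem 4.12) show that an efficient linear bandit learner can be forced into linear regret by an adversary who imitates another instance. We use that attack inside a single context. For the term $C^{1/s}\tau$, we hide one part of the instance by corruption and another part in the noise. Regret frontiers of a different kind appear in Lattimore (2015).

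**Techniques We Build On:** We use importance-weighted experts (Auer et al., 2002), expert-specific learning rates (Bubeck et al., 2019), the outlier removal of Dunagan and Vempala (2004), and the spherical gradient estimator (Flaxman et al., 2005). Scoring a point by contracting the sampling distribution toward it comes from the kernel method of Bubeck et al. (2021); see also Lattimore and György (2023). We reweight these contractions so that they cancel pointwise, which lets us handle an unknown link.

## 3. The Problem of Contextual LIHF

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball and $\mathcal P_K$ for projection onto $K$. We assume $T\ge4$ and $N\ge2$. In upper bounds, $O(\cdot)$ may depend on the constants $l,L,\beta,\kappa$ below, and $\tilde O(\cdot)$ also hides powers of $\log(dT)$. Constants in $\Omega(\cdot)$ are absolute.

**Protocol and Assumptions.** The learner knows a convex body $\mathcal A\subset\mathbb R^d$ and a set $\Pi$ of $N$ maps from contexts to $\mathcal A$. In round $t$, the environment uses the history to choose a context $x_t$, a continuous concave utility $\mu_t:\mathcal A\to[0,1]$, a link $\sigma_t$ and a corruption function $c_t$. The learner sees $x_t$, shows a pair $(a_t,a_t')$, and observes $F_t\in\{0,1\}$ with conditional mean
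$$\sigma_t\big(\mu_t(a_t)-\mu_t(a_t')+c_t(a_t,a_t')\big).$$
We assume throughout:

1. Some $\pi^*\in\Pi$, fixed in advance, satisfies $\pi^*(x_t)\in\arg\max\mu_t$ for all $t$.
2. Each $\sigma_t:\mathbb R\to[0,1]$ is $L$-Lipschitz, has $\sigma_t(0)=\frac12$, and has slope at least $l>0$ on $[-1,1]$.

We consider the following classes of instances. The learner knows the class and its constants, including $l$ and $L$.

- $\mathcal U_1$ has no further assumption.
- In $\mathcal U_s$, for $1<s\le2$, we have $\mathcal A=\mathbb B$, policies take values in $\frac12\mathbb B$, and $|\nabla\mu_t(a)-\nabla\mu_t(b)|\le\beta|a-b|^{s-1}$.
- $\mathcal U_{\rm sc}$ consists of the instances of $\mathcal U_2$ whose utilities are $\kappa$-strongly concave.

We set $s=2$ in $\mathcal U_{\rm sc}$, and $\kappa=0$ in the other classes.

**Agnostic Corruption.** The learner knows neither of
$$C=\mathbb E\sum_t|c_t(a_t,a_t')|,\qquad C_\infty=\mathbb E\sum_t\sup_{a,a'}|c_t(a,a')|.$$

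**Definition 1** (Cheng et al., 2024). *A user is $\rho$-imperfect, for $\rho\in[0,1]$, if $|c_t|\le C_0t^{\rho-1}$ for all $t$ and some constant $C_0$.*

Such a user has $C_\infty=\tilde O(C_0T^\rho)$.

**Learning Goal.** Let $\Delta_t=\max\mu_t-\mu_t$ and
$$\mathrm{Reg}_T=\mathbb E\sum_t\big(\Delta_t(a_t)+\Delta_t(a_t')\big).$$
The regret of Cheng et al., which is measured through the link, lies between $l\,\mathrm{Reg}_T$ and $L\,\mathrm{Reg}_T$.

## 4. The Intrinsic Limit of Contextual LIHF

A learner with regret $R$ can spend only $R/T$ per round on exploration, on average. Some context receives no more than its share, and the adversary can spend its whole budget there.

**Theorem 1 (Lower Bound on the Frontier).** *For each class, and each $d$ and $T$, there are an action set and a policy class with $N\le dT+1$ for which the following holds. Let $\sqrt T\le R\le T/4096$, $\tau=T/R$ and $C\ge1$. Suppose a learner has regret at most $R$ on all uncorrupted instances. Then on some instance with $\sum_t|c_t(a_t,a'_t)|\le C$ surely, it has regret $\Omega(\min\{T,\Psi\})$, where*
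$$\Psi=\begin{cases}dC\tau&\text{in }\mathcal U_1,\\ C^{1/s}\tau+C\tau^{1/s}&\text{in }\mathcal U_s\text{ with }1<s\le2,\ \beta=1,\\ C\sqrt\tau&\text{in }\mathcal U_{\rm sc}\text{ with }\beta=1,\ \kappa=\frac14.\end{cases}$$
*This holds with the logistic link, a fixed context sequence and utilities determined by the context, even if the learner knows $C$.*

The proof, in Appendix A.1, rests on the following lemma. The function $\phi$ is the part of the truth that the adversary leaves visible.

**Lemma 1 (Partial Masking).** *Consider two instances with the logistic link that agree except at a context $x$, where their utilities are $\mu^0$ and $\mu^1$. The first is uncorrupted. Let $\chi:\mathcal A\to[0,\infty)$, and let $Y$ be the sum of $\chi$ over all items shown at $x$. Suppose $\mathbb E^0Y\le B/4$ and $\phi^2\le\chi/B$.*

*In the second instance, let the adversary make the user at $x$ compare by $\mu^0+\phi$ for as long as the running sum of $\chi$, including the current pair, is at most $B$. It corrupts nothing else. Then $\mathbb P^1(Y\le B)\ge\frac13$.*

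**Proof.** Markov's inequality gives $\mathbb P^0(Y\le B)\ge\frac34$. For the logistic link,
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(u))\,\|\,\mathrm{Ber}(\sigma(v))\big)\le(u-v)^2/8.\tag{2}$$
Stop the transcript when the running sum first exceeds $B$, before that round's feedback. Each earlier round at $x$ contributes divergence at most $(\chi(a_t)+\chi(a_t'))/(4B)$, and other rounds contribute none. So the stopped transcripts have divergence at most $\frac14$. They determine whether $Y\le B$, and Pinsker's inequality gives $\mathbb P^1(Y\le B)\ge\frac34-\sqrt{1/8}>\frac13$. ∎

The next result gives the limits that remain without corruption, and with corruption capped in every round. Part (ii) is a bandit counterpart of the lower bound of Risteski and Li (2016) for approximately convex optimization. The proof is in Appendix A.2.

**Proposition 1.** *Consider $\mathcal U_1$ on a simplex of dimension $d\ge4$, with the logistic link.*

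*(i) For every integer $1\le m\le T$, some policy class with $N\le d^{2m}$ forces regret $\Omega(\min\{T,d\sqrt{mT}\})$ without corruption.*

*(ii) For every $C>0$, some policy class with $\log N=O(\log d\log T)$ forces regret $\Omega(\min\{T,dC/\log T\})$ under the cap $|c_t|\le C/T$.*

With $C=C_0T^\rho$, the user in (ii) is $\rho$-imperfect.

## 5. The Efficiency-Robustness Tradeoff in Contextual LIHF

**Theorem 2 (Attaining the Frontier).** *Let $d\sqrt{T\log N}\le R\le T$ and $\tau=T/R$. Algorithm 1, which is given no information about the corruption, satisfies*
$$\mathrm{Reg}_T\le\tilde O\big(R+d\min\{C_\infty,\Psi'\}\big),$$
*where*
$$\Psi'=\begin{cases}C\tau&\text{in }\mathcal U_1,\\ (d\log N)^{1-1/s}\,C^{1/s}\tau+C\tau^{1/s}&\text{in }\mathcal U_s,\ 1<s\le 2,\\ C\sqrt\tau&\text{in }\mathcal U_{\rm sc}.\end{cases}$$

The algorithm keeps weights on policies. In each round it splits their recommendations into a few well-shaped cells and a light set of leftovers. One comparison then scores every member of a cell.

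**Cells and Probes.** Put $\Gamma=dT$, $\lambda=200\log\Gamma$ and $\delta=\Gamma^{-10}$. We fix a convex body $K\subseteq\mathcal A$ that contains all recommendations, and a finitely supported distribution $\nu_0$ on $K$, such that
$$\tfrac1{2d}\mathbb B\subseteq K\subseteq\mathbb B,\qquad\mathrm{Cov}(\nu_0)\succeq I/(4d).$$
In $\mathcal U_1$ we take $K=\mathcal A$. By John's theorem (John, 1948), there are affine coordinates in which $\frac1d\mathbb B\subseteq\mathcal A\subseteq\mathbb B$ and some finitely supported distribution on $\mathcal A$ has covariance $I/d$. In the other classes we take $K=\frac12\mathbb B$, with $\nu_0$ uniform on $\{\pm\mathbf e_i/2\}$. Let $K_j=(1-j/T)K$ for $j=1,2$.

For a finitely supported distribution $\nu$ on $K_2$ with mean $m$, let
$$\Sigma=\mathrm{Cov}(\nu)+\delta^2I,\qquad v_y=\Sigma^{-1/2}(y-m).$$
Call $\nu$ *round* if $|v_y|^2\le d\lambda$ on its support.

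**Lemma 2 (Peeling).** *Every finite, positively weighted family of points in $K_2$ has a subfamily with at least half the weight whose normalized distribution is round.*

Let $\omega=1/(2\lambda\sqrt d)$. The *probe* of a round $\nu$ draws $z\sim\mathcal N(0,I)$, sets $X=m+\omega\Sigma^{1/2}z$, and outputs $\mathcal P_{K_1}(X)$. For $y$ in the support of $\nu$, define
$$w_y=1+\omega\langle v_y,z\rangle,\qquad g_y=w_y\big(\langle v_y,z\rangle/\omega-|z|^2+d\big)-|v_y|^2+w_y-1.$$
Let $\bar g_y$ be $g_y$ clipped to $[-6d\lambda^2,6d\lambda^2]$.

The variable $g_y$ measures the effect of moving $X$ with velocity $w_y(y-X)$. Moving toward an optimum helps under any increasing link. Averaged over $y\sim\nu$, these velocities cancel at every $X$, up to a negligible error.

**Lemma 3 (Balanced Probe).** *Let $\mu:K\to[0,1]$ be continuous and concave, and let $\Delta=\max\mu-\mu$. Let $H:[0,1]\to[0,1]$ have slopes in $[l,L]$. Let $a$ be the output of the probe of a round $\nu$, and put $D_y=\mathbb E[H(\mu(a))\,\bar g_y]$. Then $|\mathbb E_{y\sim\nu}D_y|=O(1/T)$, and every $y$ in the support of $\nu$ satisfies*
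$$D_y\ge\tfrac l2\,\mathbb E\Delta(a)-\tfrac{3L}2\Delta(y)-O(1/T).$$

**Copies.** Each policy appears as several experts $e=(\pi,k)$, for $0\le k\le J$. Copies with larger $k$ are harder to corrupt, and they learn more slowly unless the utility is strongly concave.

Let $\varepsilon=R/T$ and $r_k=2^{-k}$. In $\mathcal U_1$ let $J=0$. Otherwise let $J$ be the largest integer with $r_J^s\ge\varepsilon$. Put $\alpha_0=\varepsilon$ and, for $1\le k\le J$,
$$P_k=\frac{\varepsilon}{4r_k^s},\qquad\alpha_k=\frac{l}{2L}P_kr_k.$$
Then $P_0:=1-\sum_{k\ge1}P_k\ge\frac12$. Let $M=c_1d\lambda^2$, for a sufficiently large constant $c_1=c_1(l,L,\beta,\kappa)$. Experts in copy $k$ have learning rate
$$\eta_k=\varepsilon r_k/M^2\ \text{ if }\kappa=0,\qquad\eta_k=\varepsilon/M^2\ \text{ if }\kappa>0.$$

**Algorithm 1.** Start from the distribution $q_{(\pi,k)}\propto\eta_k$. In round $t$:

1. Place expert $e=(\pi,k)$ at $y_e=(1-2/T)\pi(x_t)$. Within each copy $k$, use Lemma 2 repeatedly to remove round *cells*, until the remaining set $\mathcal L_k$ has weight at most $\alpha_k$.
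2. Make $\mathcal L_0$ into one more cell by adding dummy points of total weight $\varepsilon$, distributed as $\nu_0$ scaled by $1-2/T$. Let $n_S$ be the weight of cell $S$, including dummies, and let $Z=\sum_Sn_S$. Let $p$ be the mixture of the cells' probes with weights $n_S/Z$.
3. Draw $a^\circ\sim p$, recording its cell $S_t$ and its Gaussian vector $z$. Independently draw $a_t'\sim p$, $k_t\sim(P_k)_k$ and a uniform unit vector $u$. Set $a_t=a^\circ$ if $k_t=0$, and $a_t=a^\circ+r_{k_t}u$ otherwise. Show $(a_t,a'_t)$ and observe $F_t$.
4. Give expert $e$ the score $G_e=F_t\xi_e+o_e$. If $e$ lies in a cell $S$, then
$$\xi_e=\frac{\mathbf 1\{k_t=0\}}{P_0}\Big[\frac{Z}{n_S}\mathbf 1\{S_t=S\}\Big(1+\frac{2L}l\bar g_{y_e}\Big)-1\Big],\qquad o_e=0.$$
If $e=(\pi,k)\in\mathcal L_k$ with $k\ge1$, we call $e$ a *leftover*. Then, with $b_e=\pi(x_t)-a^\circ$,
$$\xi_e=\mathbf 1\{k_t=k\}\frac{d\langle u,b_e\rangle}{P_kr_k},\qquad o_e=2L\beta r_k^s-\frac{l\kappa}4|b_e|^2.$$
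5. Update $q_e\leftarrow q_e\exp(\eta_e(G_e-\zeta))$, where $\zeta$ makes the weights sum to one.

The padded cell is round. Dummies carry at least half its weight, so its covariance is at least $I/(32d)$, and $|v_y|^2\le128d\le d\lambda$. The actions are feasible, because $k_t\ge1$ occurs only when $K=\frac12\mathbb B$ and $\mathcal A=\mathbb B$.

As in Cheng et al., we separate the cost of learning from the bias caused by corruption. Here the decomposition holds for every copy at once, so the analysis can choose the copy that suits $C$.

**Lemma 4 (Regret Decomposition).** *For every $0\le k\le J$, with $e^*=(\pi^*,k)$,*
$$\mathrm{Reg}_T\le O\Big(\frac{\log N+\lambda}{\eta_k}+\lambda^2R+\sum_t\mathbb E\big[|c_t(a_t,a_t')|\,(|\xi_{t,e^*}|+M)\big]\Big).$$

Appendix B proves Lemmas 2–4 and Theorem 2. Together, the two theorems separate imperfect users from adversaries.

**Corollary 1.** *Fix $d$ and $\rho\in(0,1)$. Take the link and constants of Theorem 1, and the worst case over action sets and policy classes with $N\le dT+1$. Against arbitrary corruption with known budget $T^\rho$, the minimax regret is $\tilde\Theta(T^\gamma)$, where*
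$$\gamma=\max\Big\{\frac12+\frac\rho{2s},\ \frac{1+s\rho}{1+s}\Big\}\ \text{ in }\mathcal U_s,\ 1\le s\le2;\qquad\gamma=\frac{1+2\rho}3\ \text{ in }\mathcal U_{\rm sc}\text{ if }\rho>\tfrac14.$$
*Against a $\rho$-imperfect user with unknown $\rho$, regret $\tilde O(T^{\max\{1/2,\rho\}})$ is achievable. In each of these cases $\max\{\frac12,\rho\}<\gamma$.*

**Proof.** At $R=T^\gamma$ and $C=T^\rho$, both $\Psi$ and $\Psi'$ are $\tilde\Theta(R)$. Theorem 2 gives the upper bound. For the lower bound, a learner either has regret above $R$ on some uncorrupted instance or is subject to Theorem 1. For imperfect users, apply Theorem 2 with $R=d\sqrt{T\log N}$. ∎

**Remark.** In $\mathcal U_1$, Assumption 1 can be relaxed. Suppose a fixed $\pi\in\Pi$ has $\mathbb E\sum_t\Delta_t(\pi(x_t))\le E$. Truncating $\mu_t$ at the level $\mu_t(\pi(x_t))$ makes $\pi$ optimal. It changes the regret by at most $2E$ and adds corruption of supremum norm at most $\Delta_t(\pi(x_t))$. Lemma 4 with $k=0$, together with (7) below, charges $\tilde O(dE)$ for this. Infinite policy classes can therefore be handled by covering.

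## 6. Conclusion

With contexts, the tradeoff between efficiency and robustness binds every learner, and the regularity of the utility determines its shape. For concave utilities and decaying errors there is no such tradeoff: one algorithm is near-optimal for all decay rates. Two questions remain. The optimal dependence on $d$ and $\log N$ is open outside $\mathcal U_1$. We also do not know whether the frontier can be attained using only an optimization oracle for $\Pi$.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. *AISTATS*, 2021.

S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Multi-scale online learning: theory and applications to online auctions and pricing. *JMLR*, 2019.

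S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. *J. ACM*, 2021.

Y. Cheng, F. Yao, X. Liu, H. Xu. Learning from imperfect human feedback: a tale from corruption-robust dueling. arXiv:2405.11204, 2024.

Q. Di, J. He, Q. Gu. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. arXiv:2404.10776, 2024.

M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. *COLT*, 2015.

J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.

A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.

D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.

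F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

W. Kumagai. Regret analysis for continuous dueling bandit. *NeurIPS*, 2017.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.

H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.

Y. Lu, H. Jadav, M. Pedramfar, R. Singh, V. Aggarwal. Online convex optimization with dueling feedback. arXiv:2608.15050, 2026.

H. Qin, C. Zhang. Taming the monster every context. arXiv:2602.09456, 2026.

A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

C. Ye, W. Xiong, Q. Gu, T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. *ICML*, 2023.

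Y. Yue, T. Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. *ICML*, 2009.

## Appendix A. Proofs of Theorem 1 and Proposition 1

### A.1 Proof of Theorem 1

The contexts are $0,1,\dots,T$. The class $\Pi$ contains the policy that always recommends the origin. For every context $x\ge1$ and every *target* $y$ specified below, it also contains the policy that recommends $y$ at $x$ and the origin elsewhere.

Given an integer $1\le n\le T$, present each of the contexts $1,\dots,\lfloor T/n\rfloor$ exactly $n$ times, and use context $0$ in the remaining rounds. The baseline instance is uncorrupted and has the same utility $\mu^0$, maximized at the origin, in every context. Let $\varepsilon=1/\tau$. Since $\lfloor T/n\rfloor\ge T/(2n)$, some presented context $x\ge1$ has expected baseline regret at most $2\varepsilon n$. The alternative instance changes the utility at $x$ to $\mu^1$, which is maximized at a target. Both instances satisfy Assumption 1.

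**Concave utilities.** Let $\mathcal A=\{a\ge0:\sum_ia_i\le1\}$, with targets $\mathbf e_1,\dots,\mathbf e_d$, and let $\mu^0(a)=\frac12-\frac12\sum_ia_i$. For some coordinate $i$, the function $\chi(a)=a_i$ has $\mathbb E^0Y\le4\varepsilon n/d$. Apply Lemma 1 with
$$\mu^1=\mu^0+a_i,\qquad\phi=0,\qquad B=16\varepsilon n/d,\qquad n=\lfloor\min\{T,dC\tau/16\}\rfloor.$$
The total corruption is at most $B\le C$. Under $\mu^1$, the gap of $a$ is at least $(1-a_i)/2$. So the regret on $\{Y\le B\}$ is at least $n-B/2\ge n/2$, and $\mathrm{Reg}_T\ge n/6$.

**Smooth utilities.** Let $\mathcal A=\mathbb B$, with the single target $y=\mathbf e_1/2$. For $\theta\in(0,1]$, put
$$\mu^0(a)=\tfrac12-\tfrac18|a|^s,\qquad\mu^1(a)=\tfrac12-\tfrac\theta8|a-y|^s.$$
The map $a\mapsto|a|^{s-2}a$ is $(s-1)$-Hölder with constant at most $2$, so both utilities are admissible with $\beta=1$. Their Lipschitz constants are at most $\frac14$ and $\frac38\theta$. For $s=2$ and $\theta=1$, both are $\frac14$-strongly concave.

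Take $\chi(a)=|a|^s$ and $B=64\varepsilon n$, so that $\mathbb E^0Y\le B/4$. On $\{Y\le B\}$, at most $16B\le n$ of the $2n$ items shown at $x$ have norm above $\frac14$. Each of the others has gap at least $\theta/128$ under $\mu^1$. Whenever Lemma 1 applies, therefore,
$$\mathrm{Reg}_T\ge\theta n/384.\tag{3}$$

*The term $C\tau^{1/s}$.* Take $\theta=1$, $\phi=0$ and $n=\lfloor\min\{T,C\tau^{1/s}/64\}\rfloor\ge1$. A masked round costs at most $|a_t|+|a_t'|$. By Hölder's inequality, the total cost is at most
$$(2n)^{1-1/s}B^{1/s}\le64n\varepsilon^{1/s}\le C.$$
Now (3) gives $\Omega(\min\{T,C\tau^{1/s}\})$. This also proves the claim for $\mathcal U_{\rm sc}$.

*The term $C^{1/s}\tau$.* If $C>\tau$, this term is at most the previous one. So let $C\le\tau$, which gives $C\tau\le\tau^2\le T$. Take
$$n=\lfloor C\tau/128\rfloor,\quad r=C^{-1/s},\quad\theta=r^{s-1},\quad\phi(a)=\big(\mu^1(a)-\mu^1(0)\big)\mathbf 1\{|a|\le r\}.$$
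Then $B\le C/2$ and $\phi^2\le\theta^2r^{2-s}\chi=\chi/C\le\chi/B$, so Lemma 1 applies. The corruption in a masked round is $\psi(a_t)-\psi(a_t')$, where $\psi=\mu^0+\phi-\mu^1$. We have
$$|\psi(a)-\psi(0)|\le\tfrac18|a|^s+\theta|a|\mathbf 1\{|a|>r\}\le2\chi(a).$$
The total corruption is thus at most $2B\le C$. Finally, (3) gives $\Omega(\theta C\tau)=\Omega(C^{1/s}\tau)$. ∎

### A.2 Proof of Proposition 1

Use the simplex of A.1. Choose $k$ disjoint blocks of $b=\lfloor d/k\rfloor\ge2$ coordinates. Let $U$ consist of one uniformly random coordinate from each block. For $0<\theta\le\frac12$, put
$$\mu_\emptyset(a)=\tfrac12-\theta\|a\|_1,\qquad f_U(a)=2k\theta\min_{i\in U}a_i,\qquad\mu_U=\mu_\emptyset+f_U.$$
The utility $\mu_U$ is concave and takes values in $[0,1]$. Its maximum is $\frac12+\theta$, attained at $y_U=\frac1k\sum_{i\in U}\mathbf e_i$.

At most $\|a\|_1/v$ coordinates of $a$ exceed $v>0$. The AM-GM inequality therefore gives
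$$\mathbb P_U\big(\min_{i\in U}a_i>v\big)\le\big(\|a\|_1/(vkb)\big)^k.\tag{4}$$
A gap below $\theta/2$ requires $a\ne0$ and $\min_{i\in U}a_i>3\|a\|_1/(4k)$. By (4), this has probability at most $\frac23$ for every fixed $a$.

Consider a context shown $n$ times. If its feedback is generated by $\mu_\emptyset$, the transcript is independent of $U$. The expected fraction of items with $\mu_U$-gap at least $\theta/2$ is then at least $\frac13$. Suppose the true transcript is within total variation $\frac16$ of this reference, on average over $U$. Then the context contributes expected regret at least $\theta n/6$.

(i) Take $k=2$. Use $m$ contexts with independent sets $U$, and let $\Pi$ contain all $b^{2m}$ assignments of points $y_U$ to contexts. Show each context $n=\lfloor T/m\rfloor$ times and ignore any later rounds. Fix one context and condition on the sets of the others.

Since $\min(a_i,a_j)^2\le a_ia_j$, we have $\mathbb E_Uf_U(a)^2\le4\theta^2/b^2$. By (2) and $f_U\ge0$, the average divergence of the reference from the truth is at most $n\theta^2/b^2$. For $\theta=\min\{\frac12,b/(5\sqrt n)\}$, Pinsker's and Jensen's inequalities bound the average total variation by $\frac16$. Summing $\theta n/6$ over the contexts proves (i).

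(ii) Use one context and the $b^k$ constant policies $y_U$. Let $k=\lceil\log_2(12T)\rceil$, and suppose first that $d\ge2k$. Take $\theta=\min\{\frac12,bC/(4T)\}$. The adversary cancels $f_U(a_t)-f_U(a_t')$ whenever both values are at most $C/T$, which respects the cap.

By (4), $\mathbb P_U(f_U(a)>C/T)\le2^{-k}$ for every $a$. Coupling the true run with the reference run bounds the average total variation by $2T\cdot2^{-k}\le\frac16$. The regret is at least $\theta T/6$.

If $d<2\lceil\log_2(12T)\rceil$, take instead $k=1$ and $\theta=\min\{\frac12,C/(2T)\}$. Then $f_U$ is always cancelled, and $\theta T/6$ again has the claimed order. ∎

## Appendix B. Proofs of Lemmas 2–4 and Theorem 2

We use the following fact repeatedly. Suppose $H$ has slopes in $[l,L]$, and both $\mu$ and $h=H\circ\mu$ are differentiable at $x$. Comparing difference quotients shows that, for every $v$,
$$\langle\nabla h(x),v\rangle=\vartheta\,\langle\nabla\mu(x),v\rangle\quad\text{for some }\vartheta\in[l,L].\tag{5}$$
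On an open set where $\mu$ is Lipschitz, this applies at almost every $x$.

### B.1 Proof of Lemma 2

Normalize the total weight to one. For a subfamily $S$, let $m_S$ and $\Sigma_S$ be its mean and regularized covariance, and let $Q_S=q(S)\Sigma_S$. Start from the whole family and delete points that violate roundness, one at a time.

Suppose $e$ is deleted from $S$. Recentering can only decrease a scatter matrix, so
$$Q_{S\setminus e}\preceq Q_S-q_e(y_e-m_S)(y_e-m_S)^\top.$$
Since $Q_S^{-1}\succeq\Sigma_S^{-1}$, it follows that $\det Q_{S\setminus e}\le e^{-q_ed\lambda}\det Q_S$. The average of $|v_y|^2$ over $S$ is at most $d$, so $q_e\le q(S)/\lambda\le q(S)/2$.

Suppose the weight falls below $\frac12$. The first time it does, it is still at least $\frac14$. Initially $Q\preceq2I$, so at that time
$$(\delta^2/4)^d\le\det Q\le2^de^{-d\lambda/2}.$$
This contradicts the choice of $\lambda$ and $\delta$. The process therefore stops at a round subfamily of weight at least $\frac12$. ∎

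### B.2 Proof of Lemma 3

**Balance.** For every $z$,
$$\mathbb E_\nu w_y=1,\qquad\mathbb E_\nu[w_y\,y]=m+\omega\,\mathrm{Cov}(\nu)\Sigma^{-1/2}z=X-\omega\delta^2\Sigma^{-1/2}z.\tag{6}$$
The last term has norm at most $\delta|z|$.

**The exceptional event.** Fix $y$ in the support. Let $\mathcal E$ be the event that $|w_y-1|>\frac12$, or $|z|^2>d\lambda$, or $X\notin\operatorname{int}K_1$. The variable $w_y-1$ is a centered Gaussian with variance at most $1/(4\lambda)$. The first two conditions therefore have total probability at most $(2+2d)e^{-\lambda/2}$.

For the third, let $W=\mathbb E_{y'\sim\nu}\max\{-w_{y'},0\}$. The Gaussian tail bound gives $\mathbb EW\le e^{-\lambda}$. The gauge $\|\cdot\|_K$ of $K$ is sublinear and at most $2d|\cdot|$. So (6) gives
$$\|X\|_K\le(1+W)(1-2/T)+2dW+2d\delta|z|.$$
The right side is below $1-1/T$ if $W<1/(6\Gamma)$ and $|z|^2\le d\lambda$. By Markov's inequality, $\mathbb P(\mathcal E)=O(\Gamma^{-99})$.

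**Integration by parts.** Every point of $K_1$ is the center of a ball of radius $1/(2\Gamma)$ inside $K$. Hence $\mu$ is $2\Gamma$-Lipschitz on $K_1$, and $\tilde h=H\circ\mu\circ\mathcal P_{K_1}$ is bounded and $2L\Gamma$-Lipschitz on $\mathbb R^d$.

The vector field $V(z)=w_y(v_y/\omega-z)$ satisfies $\langle z,V\rangle-\operatorname{div}V=g_y$ and $\omega\Sigma^{1/2}V=w_y(y-X)$. Gaussian integration by parts gives
$$\mathbb E[\tilde h(X)g_y]=\mathbb E\big[w_y\langle\nabla\tilde h(X),y-X\rangle\big].$$
Outside $\mathcal E$ we have $|\langle v_y,z\rangle|/\omega\le2d\lambda^2$, so $|g_y|\le6d\lambda^2$ and clipping has no effect. The $L^2$ norm of $g_y$ is $O(d\lambda^2)$, and that of the integrand on the right is $O(\Gamma)$. By Cauchy–Schwarz, $\mathcal E$ contributes $O(1/T)$ to either side. In particular, $D_y$ equals the right side up to $O(1/T)$.

**The two bounds.** Averaging over $y\sim\nu$ and using (6) gives
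$$|\mathbb E_\nu D_y|\le2L\Gamma\delta\,\mathbb E|z|+O(1/T)=O(1/T).$$
Outside $\mathcal E$, concavity gives $\langle\nabla\mu(X),y-X\rangle\ge\Delta(X)-\Delta(y)$, and the factor in (5) satisfies $w_y\vartheta\in[\frac l2,\frac{3L}2]$. There the integrand is almost surely at least $\frac l2\Delta(a)-\frac{3L}2\Delta(y)$. Taking expectations completes the proof. ∎

### B.3 Proof of Lemma 4

In Steps 1–4 we condition on the history and on the environment's choices for round $t$, and we drop the index $t$. Put
$$H(v)=\mathbb E_{a'\sim p}\,\sigma(v-\mu(a')),\qquad h=H\circ\mu,\qquad\bar\Delta=\mathbb E_p\Delta.$$
The function $H$ has slopes in $[l,L]$ on $[0,1]$. Neither $\xi_e$ nor $o_e$ depends on $a'$. Without corruption, the mean score of $e$ would therefore be
$$\bar G_e=\mathbb E[h(a)\xi_e+o_e].$$

**Step 1: sizes of the scores.** We have $Z\in[\frac12,2]$. Each peeling at least halves the remaining weight of a copy, $\alpha_k\ge l\varepsilon/(8L)$, and $J=O(\lambda)$. So there are $O(\lambda^2)$ cells. A cell of copy $k$ has weight at least $\alpha_k/2\ge l\varepsilon r_k^{1-s}/(16L)$. A leftover has $|b_e|\le1$.

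For $c_1$ large enough, the definitions give
$$|\xi_{(\pi,k)}|\le\frac{Mr_k^{s-1}}\varepsilon,\qquad\sum_eq_e|\xi_e|\le M,\qquad\mathbb E|\xi_{(\pi,0)}|\le M.\tag{7}$$
The second bound uses $q(S)\le n_S$ for cells and $q(\mathcal L_k)\le P_kr_k$ for leftovers. The third holds because every expert of copy $0$ lies in a cell. Likewise, for every cell $S$ and every leftover $e$ of copy $k$,
$$\sum_{e'\in S}q_{e'}\,\mathbb E\xi_{e'}^2\le M^2,\qquad\mathbb E\xi_e^2=\frac{4dr_k^{s-2}}\varepsilon\,\mathbb E|b_e|^2.\tag{8}$$
Since $|o_e|=O(1)$, (7) also gives $\eta_e|G_e|\le1$.

**Step 2: the optimal policy scores well.** We show that
$$\bar G_{e^*}\ge l\bar\Delta-O(1/T).\tag{9}$$
Suppose $e^*$ lies in a cell $S$, and write $\mathbb E_S$ for expectation under its probe. Concavity gives $\Delta(y_{e^*})\le2/T$. By Lemma 3,
$$\bar G_{e^*}=\mathbb E_Sh-\mathbb E_ph+\tfrac{2L}lD_{y_{e^*}}\ge\mathbb E_S[h+L\Delta]-\mathbb E_ph-O(1/T).$$
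Pointwise, $h+L\Delta\ge\max h\ge h+l\Delta$. This gives (9).

Suppose instead that $e^*$ is a leftover, so that $s>1$. Smoothness gives
$$\mu(b)\ge\mu(a)+\langle\nabla\mu(a),b-a\rangle-\beta|b-a|^s\qquad(a,b\in\mathbb B).\tag{10}$$
Let $x$ be uniform in the ball of radius $r_k$ around $a^\circ$. By the divergence theorem, every leftover $e$ of copy $k$ satisfies
$$\mathbb E[h(a)\xi_e]=\mathbb E\langle\nabla h(x),b_e\rangle.\tag{11}$$
Let $y=\pi^*(x_t)$, and split $b_{e^*}=(y-x)+(x-a^\circ)$. Apply $\kappa$-strong concavity to the first part and (10) to the second. This yields
$$\langle\nabla\mu(x),b_{e^*}\rangle\ge\Delta(a^\circ)+\tfrac\kappa2|y-x|^2-\beta r_k^s\ge\Delta(a^\circ)+\tfrac\kappa4|b_{e^*}|^2-2\beta r_k^s.$$
The last step uses $|y-x|^2\ge\frac12|b_{e^*}|^2-r_k^2$, and the fact that $\kappa>0$ implies $s=2$ and $\kappa\le\beta$. By (5),
$$\langle\nabla h(x),b_{e^*}\rangle\ge l\Delta(a^\circ)-o_{e^*}.$$
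Together with (11), this gives (9).

**Step 3: the average expert does not.** Consider first the experts in cells. If dummies are included, then $\sum_Sn_S(\mathbb E_Sh-\mathbb E_ph)=0$, and the weighted sum of the $D_y$ is $O(1/T)$ by Lemma 3. The dummies have total weight $\varepsilon$, and Lemma 3 gives $D_y\ge-O(1)$ for each of them. Removing them leaves
$$\sum_{e\text{ in a cell}}q_e\bar G_e\le O(\varepsilon).$$
By (8), and since $F\in\{0,1\}$,
$$\sum_{e\text{ in a cell}}\eta_eq_e\,\mathbb EG_e^2\le O(\lambda^2\varepsilon).$$

Now consider a leftover $e$ of copy $k$. A step of length $r_k$ from $a^\circ$ along the gradient stays in $\mathbb B$. So (10) gives $r_k|\nabla\mu(a^\circ)|\le\Delta(a^\circ)+\beta r_k^s$. By (11), (5) and the Hölder condition,
$$\mathbb E[h(a)\xi_e]\le\frac L{r_k}\big(\bar\Delta+2\beta r_k^s\big).$$
Using $q(\mathcal L_k)\le\alpha_k$ and $P_kr_k^s=\varepsilon/4$, we obtain
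$$\sum_{e\in\mathcal L_k}q_e\bar G_e\le\frac l2P_k\bar\Delta+O(\varepsilon)-\frac{l\kappa}4\sum_{e\in\mathcal L_k}q_e\,\mathbb E|b_e|^2.\tag{12}$$
By (8) and $G_e^2\le2\xi_e^2+2o_e^2$,
$$\sum_{e\in\mathcal L_k}\eta_kq_e\,\mathbb EG_e^2\le\frac{8d\eta_kr_k^{s-2}}\varepsilon\sum_{e\in\mathcal L_k}q_e\,\mathbb E|b_e|^2+O(\varepsilon).$$
If $\kappa=0$, the first term on the right is at most $8d\,r_k^{s-1}\alpha_k/M^2=O(\varepsilon)$. If $\kappa>0$, its coefficient is $8d/M^2\le l\kappa/4$, and the last term of (12) absorbs it. This is why strong concavity lets every copy use the full learning rate.

Summing over all experts and using $\sum_{k\ge1}P_k\le\frac12$,
$$\sum_eq_e\big(\bar G_e+\eta_e\,\mathbb EG_e^2\big)\le\tfrac l4\bar\Delta+O(\lambda^2\varepsilon).\tag{13}$$

**Step 4: corruption and exploration.** The link is $L$-Lipschitz, so
$$|\mathbb EG_e-\bar G_e|\le L\,\mathbb E\big[|c(a,a')|\,|\xi_e|\big].\tag{14}$$
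By (10) and $\mathbb Eu=0$, the expected regret of the round is at most
$$2\bar\Delta+\beta\sum_{k\ge1}P_kr_k^s=2\bar\Delta+O(\lambda\varepsilon).\tag{15}$$
The sum is empty in $\mathcal U_1$.

**Step 5: summing over rounds.** Define
$$\Phi_t=\sum_e\frac{q_{t,e}}{\eta_e}+\frac{\log(1/q_{t,e^*})}{\eta_k}\ge0.$$
The update and the bound $\eta_e|G_{t,e}|\le1$ imply
$$q_{t+1,e}(1+\eta_e\zeta_t)\le q_{t+1,e}e^{\eta_e\zeta_t}=q_{t,e}e^{\eta_eG_{t,e}}\le q_{t,e}\big(1+\eta_eG_{t,e}+\eta_e^2G_{t,e}^2\big).$$
Divide by $\eta_e$ and sum over $e$. The second term of $\Phi_t$ changes by $\zeta_t-G_{t,e^*}$, so
$$\Phi_{t+1}-\Phi_t\le\sum_eq_{t,e}\big(G_{t,e}+\eta_eG_{t,e}^2\big)-G_{t,e^*}.$$
The initial weights give
$$\Phi_1\le\frac{J+1}{\eta_0}+\frac{\log\big(N(J+1)2^J\big)}{\eta_k}=O\Big(\frac{\log N+\lambda}{\eta_k}\Big).$$
Sum over $t$, take expectations, and apply (9), (13), (14) and the second bound of (7):
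$$\frac{3l}4\,\mathbb E\sum_t\bar\Delta_t\le\Phi_1+O(\lambda^2R)+L\sum_t\mathbb E\big[|c_t(a_t,a_t')|\,(|\xi_{t,e^*}|+M)\big].$$
The lemma follows from (15). ∎

### B.4 Proof of Theorem 2

Let $D=d\log N$. The assumption on $R$ says that $d\tau D\le R$.

Take $k=0$ in Lemma 4 and use the third bound of (7). This gives $\mathrm{Reg}_T\le\tilde O(R+dC_\infty)$ in every class.

For the bounds in terms of $C$, use the first bound of (7) and $r_k^{s-1}\ge\varepsilon$. When $\kappa=0$, Lemma 4 gives, for every $k\le J$,
$$\mathrm{Reg}_T\le\tilde O\Big(R+d\tau\Big(\frac D{r_k}+Cr_k^{s-1}\Big)\Big).$$
In $\mathcal U_1$, the choice $k=0$ gives $\tilde O(R+dC\tau)$.

In $\mathcal U_s$ with $s>1$, the definition of $J$ gives $\tau r_J^{s-1}\le2\tau^{1/s}$. If $C\le D$, the choice $k=0$ gives $\tilde O(R)$. Otherwise let $r=(D/C)^{1/s}<1$.

- If $r\ge r_J$, choose $r_k$ within a factor $2$ of $r$. The bound is $\tilde O(R+dD^{1-1/s}C^{1/s}\tau)$.
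- If $r<r_J$, then $D/r_J\le Cr_J^{s-1}$. The choice $k=J$ gives $\tilde O(R+dC\tau^{1/s})$.

In $\mathcal U_{\rm sc}$, all learning rates equal $\eta_0$, so the term $D/r_k$ is replaced by $D$. The choice $k=J$ gives $\tilde O(R+dC\sqrt\tau)$. ∎
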